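# The Price of Unknown Slip for Differential Drive Robots in Narrow Spatiotemporal Tubes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much wheel travel a differential-drive robot loses, inside a circular spatiotemporal tube (STT), by not knowing its disturbance in advance. A causal controller must keep the robot in a tube of constant radius $r$. It is compared with the best motion planned, with full knowledge of the disturbance, inside the concentric tube of radius $r_0<r$. There are no input limits, and the disturbance is a locally bounded time signal acting on the position. Fix a non-integer $\rho=r/r_0$, and let the ratio $\beta$ of half the wheel track to $r_0$ be large. For a robot that does not reverse, we prove that the optimal competitive ratio has order $\beta^{1/\lceil\rho\rceil}$. If the robot and its benchmark may both reverse, the order is $\beta^{1/2}$ for $1<\rho<2$ and $\beta^{1/3}$ for every $\rho>2$. The matching controllers are explicit and use no bound on the disturbance. If the heading is also disturbed, the ratio for a reversing robot is at least of order $\beta$.

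## 1 Introduction

Docking, row following and work in narrow aisles require a wheeled robot to hold a tolerance much smaller than its own width. Das, Basu, Verginis and Jagtap [1] encode a temporal reach-avoid-stay (T-RAS) task as a moving disc, the circular STT, and confine a disturbed differential-drive robot to it with a funnel law. Confinement has a cost. A small sideways correction made on the spot needs a large rotation, whereas the same correction begun early needs almost none. It is therefore natural to ask how much wheel travel is due to ignorance of the disturbance, and how much of it a wider tube recovers.

Funnel methods [2, 3] enforce error bounds without a model of the disturbance. They have been adapted to vehicles that only move forward [4] and to robots that reverse [1]. These designs, however, do not compare their effort with the effort that the actual disturbance required. Optimal paths for differential drives are known [5, 6], but they concern undisturbed motion between given poses.

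Competitive analysis makes such a comparison. Goel and Hassibi [7] obtain optimal competitive controllers for linear-quadratic systems. The closest problem to ours is convex body chasing [8], where an omnidirectional robot in the plane achieves ratio 2 [9]. Copying its path by short turn-and-drive moves loses a factor of order $\beta$. Lifshits and Setterqvist [10] compare causal and noncausal motion in a tube around a scalar Brownian path. None of these results covers a nonholonomic robot in a tube, and we know of no earlier competitive bounds for that problem.

We give the causal robot a wider tube than its benchmark, following the idea of resource augmentation [11]. The paper makes two contributions. Section 3 proves lower bounds for all causal controllers, and Section 4 constructs controllers that attain them. For position disturbances, unrestricted input magnitudes, fixed non-integer $\rho>1$ and $\beta\to\infty$, the optimal ratios without and with reversing are

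$$\Lambda_+\asymp\beta^{1/\lceil\rho\rceil},\qquad \Lambda_\pm\asymp\beta^{1/\min\{\lceil\rho\rceil,3\}}.$$

Widening the tube thus lowers the exponent only when $r$ passes a multiple of $r_0$. With reversing, the improvement ends at the cube root.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\mathcal B(q,r)$ for a closed disc, $\operatorname{Var}$ for total variation, $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. The constant $C$ may change between lines. It depends only on $\rho$, as do the constants in $O(\cdot)$ and $\asymp$.

Let $s$ be a locally Lipschitz scalar signal with $s(0)=0$. The *play operator* [12] gives the unique locally Lipschitz $z=\mathcal P_a[s]$ with $z(0)=0$ and $|s-z|\le a$ that increases only when $s-z=a$ and decreases only when $s-z=-a$. It is causal, and it has the following classical property.

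**Lemma 2.1.** If $z^\circ$ is Lipschitz and $|s-z^\circ|\le a$ on $[0,T]$, then $\operatorname{Var}\mathcal P_a[s]\le\operatorname{Var}z^\circ+a$ on $[0,T]$.

**Proof.** Where $z\ne z^\circ$, the signal $z$ can only move toward $z^\circ$. Where $z=z^\circ$, their derivatives agree almost everywhere. Hence $\frac{d}{dt}|z-z^\circ|\le|\dot z^\circ|-|\dot z|$ almost everywhere. Integrate, using $|z^\circ(0)|\le a$. ∎

### 2.2 System Definition

The robot has position $x\in\mathbb R^2$, heading $\theta$ and dynamics

$$\dot x=v\,e(\theta)+d(t),\qquad \dot\theta=\omega+d_\theta(t).$$

The disturbances are measurable and locally bounded. **We take $d_\theta=0$ except in Theorem 3.3.** If $2b$ is the wheel track, the wheels move at speeds $v\pm b\omega$. As in [5], the cost is

$$J(T)=\int_0^T\big(|v|+b|\omega|\big)\,dt.$$

The combined travel of the two wheels lies between $J$ and $2J$. We call $\int|\omega|\,dt$ the *turning*, and call a motion *forward* if $v\ge0$.

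### 2.3 System Specification

The STT is $\Gamma(t)=\mathcal B(\mathsf c(t),r)$, with a known $C^1$ centre. Its radius is constant, as in both case studies of [1]. The robot starts at $x(0)=\mathsf c(0)=0$ with $\theta(0)=0$.

**Definition 2.2 (Competitive confinement).** Fix $0<r_0<r$. For a given disturbance, a *reference motion* on $[0,T]$ is a trajectory from the same initial state, with bounded inputs, that stays in $\mathcal B(\mathsf c(t),r_0)$. Let $J^*(T)$ be the infimum of the costs of reference motions. A causal controller with locally bounded inputs is *$\Lambda$-competitive* if there is a constant $B$ such that, for every disturbance and every $T$,

$$x(T)\in\Gamma(T),\qquad J(T)\le\Lambda J^*(T)+B.$$

The infimum of such $\Lambda$ over all controllers is $\Lambda_\pm$. When both the controller and the reference motions must be forward, it is $\Lambda_+$.

**Problem 2.3.** For fixed $\rho=r/r_0$, find the growth of $\Lambda_+$ and $\Lambda_\pm$ in $\beta=b/r_0$.

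From now on $r_0$ is the unit of length, so $r=\rho$ and $b=\beta\ge1$. Put $p=x-\int_0^td$ and $w=\mathsf c-\int_0^td$. The problem becomes

$$\dot p=v\,e(\theta),\qquad \|p-w\|\le\rho,$$

and reference motions satisfy $\|p^*-w\|\le1$. Every locally Lipschitz $w$ with $w(0)=0$ arises from some disturbance. The robot can compute $p$ from its past inputs and headings, and hence also $w=\mathsf c-x+p$. A controller is therefore a causal function of $w$.

## 3 Lower Bounds on Wheel Travel

We average over random disturbances, in the manner of Yao [13]. Each disturbance consists of $N$ independent rounds of straight moves. The moves are separated by pauses, during which a reference motion can turn on the spot. A pause is counted with the preceding move, and there is also an initial pause. If

$$\mathbb EJ\ge Nj-\text{const},\qquad \mathbb EJ^*\le Nj^*,$$

then letting $N\to\infty$ shows that the ratio is at least $j/j^*$.

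**Theorem 3.1.** Let $\rho>1$ and $n=\lfloor\rho\rfloor+1$. Then $\Lambda_+$ and $\Lambda_\pm$ are both at least $b^{1/n}/C$.

**Proof.** We allow the controller to reverse and use a forward reference motion, which covers both ratios. Set

$$R=b^{1/n},\quad k=\lfloor n/2\rfloor,\quad \ell=n-k,\quad y_j=n-2(\ell-j),\quad L_j=MR^{\ell-j}\quad(1\le j\le\ell),$$

where $M\ge1$ is a constant chosen below. Note that $y_1=1$ for odd $n$ and $y_1=2$ for even $n$.

**Step 1: One round.** The point $w$ first moves right by $R^k$. Take the point reached as the origin, and draw a fair sign $\sigma$. In *stage* $j$, the point $w$ moves vertically to height $\sigma y_j$ and then right by $L_j$. Stage 1 always occurs. After stage $j<\ell$, stage $j+1$ follows with probability $1/R$. After the last stage performed, say $j$, the round ends with a vertical move to height $\sigma(y_j-1)$.

**Step 2: The reference motion.** It starts at $w$ and always has the same abscissa as $w$. During the first move it travels straight to height $\sigma(y_1-1)$. During the horizontal part of stage $j$, it crosses from height $\sigma(y_j-1)$ to $\sigma(y_j+1)$ if another stage will follow, and otherwise keeps its height. It stays within distance 1 of $w$ and ends the round at $w$, with heading 0.

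The crossing in stage $j$ has probability $R^{-j}$ and turning at most $4/L_j$. The first move needs turning only for even $n$, and then at most $2R^{-k}=2R^{-\ell}$. The expected turning is therefore $O(R^{-\ell})$. The length is $O(R^k)$, because $\ell-1\le k$. The expected cost of the round is $O(R^k)$.

**Step 3: The controller.** Condition on the history up to the start of stage 1. The robot's *axis* is the line through $p$ with direction $e(\theta)$. Let $\mathcal A$ be the axis at that moment. For a fixed point $q$,

$$\frac{d}{dt}\langle q-p,e^\perp(\theta)\rangle=-\omega\,\langle q-p,e(\theta)\rangle.\tag{1}$$

Let $\tau_j^\sigma$ be the turning in stage $j$, given that this stage occurs with sign $\sigma$. By causality, it does not depend on whether another stage follows.

Put $D=\sum_jL_j$ and $q_\sigma=(D,\sigma n)$. If all stages occur, $w$ arrives at $q_\sigma$. During stage $j$ we have $\|q_\sigma-p\|\le CL_j$. Hence (1) gives

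$$\operatorname{dist}(q_\sigma,\mathcal A)\le\rho+C\sum_jL_j\tau_j^\sigma.$$

Also $\operatorname{dist}(0,\mathcal A)\le\rho$.

The triangle with vertices $0,q_+,q_-$ has width $\min\{D,\,2nD/\sqrt{D^2+n^2}\}$. Since $\rho<n$, this is at least $n+\rho$ for large $M$. Some vertex is then at distance at least $(n+\rho)/2>\rho$ from $\mathcal A$. It cannot be the origin, so $\sum_{\sigma,j}L_j\tau_j^\sigma\ge1/C$. The expected cost of the round is at least

$$\frac b2\sum_{\sigma,j}R^{1-j}\tau_j^\sigma=\frac{R^{k+1}}{2M}\sum_{\sigma,j}L_j\tau_j^\sigma\ge\frac{R^{k+1}}{C}.$$

Dividing by the bound of Step 2 proves the theorem. ∎

A reference motion that reverses can also profit from knowing where a random walk will end. No fixed widening of the tube removes this advantage.

**Theorem 3.2.** For every $\rho>1$, we have $\Lambda_\pm\ge b^{1/3}/C$.

**Proof.** Let $A=4\rho$ and $Q=\lceil b^{1/3}\rceil$. In one round, $w$ makes horizontal moves $\pm A$ with independent fair signs until its displacement is $\pm QA$. It then moves up by 1. The expected number of horizontal moves is $Q^2$.

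The reference motion shuttles along the line through the two endpoints of the round, keeping the abscissa of $w$. It stays within 1 of $w$. Its expected cost per round is at most $2AQ^2+2b/(QA)=O(b^{2/3})$.

For the controlled robot, put $F=\langle w-p,e(\theta)\rangle$, $H=\langle w-p,e^\perp(\theta)\rangle$ and $G=H\cos\theta$. All three are bounded in modulus by $\rho$, and

$$\dot H=\langle\dot w,e^\perp\rangle-F\dot\theta,\qquad \dot F=\langle\dot w,e\rangle-v+H\dot\theta.\tag{2}$$

Consider a move $\Delta w$ during which the turning is $\tau$. For any heading $\vartheta$ taken during the move, (2) gives

$$\Delta H=\langle\Delta w,e^\perp(\vartheta)\rangle+O(\tau),\qquad \Delta G=\cos\vartheta\,\langle\Delta w,e^\perp(\vartheta)\rangle+O(\tau).\tag{3}$$

For a horizontal move, take $\vartheta$ at its start. The main term of $\Delta G$ is $\mp A\sin\vartheta\cos\vartheta$, which is bounded and has conditional mean zero.

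For the vertical move, also take $\vartheta$ at its start. This heading belongs to the preceding horizontal move as well, whose turning we call $\tau'$. The first identity in (3), applied to that move, gives $|\sin\vartheta|\le\frac12+C\tau'$. Since $\cos^2\vartheta\ge1-|\sin\vartheta|$, the vertical move has $\Delta G\ge\frac12-C(\tau+\tau')$.

Sum over $N$ rounds. The number of moves is integrable, so optional stopping gives

$$2\rho\ge N/2-C\,\mathbb E\!\int|\omega|\,dt.$$

Thus $\mathbb EJ\ge b(N/2-2\rho)/C$, as required. ∎

The next result explains why heading disturbances are excluded elsewhere.

**Theorem 3.3.** If $d_\theta$ is allowed, then $\Lambda_\pm\ge b/C$ for every $\rho>1$.

**Proof.** Put $\Theta=\int_0^td_\theta$, $\phi=\theta-\Theta$, $\alpha=1/(8\rho)$, $\gamma=\alpha/\lceil b\rceil$ and $A=4\rho$. A round has three parts.

1. With $w$ at rest, $\Theta$ makes fair steps $\pm\gamma$ until its net change is $\sigma\alpha$, where $\sigma=\pm1$.
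2. The point $w$ moves by $\pm A\,e(\Theta)$, with a fair sign.
3. The point $w$ moves by $\sin\alpha\;e^\perp(\Theta)$.

The reference motion never steers. Before part 1 it drives from $w$ to $w-\sigma e(\Theta)$. After part 1 its axis passes through $w+\sin\alpha\,e^\perp(\Theta)$, and it drives to that point. It copies part 2 and is at $w$ after part 3. Its cost is at most $A+2$.

For the controlled robot, now take $G=H\cos\phi$. Consider one step of part 1, with turning $\tau$ and with $s=\int|v|\,dt$. By (2), $F\cos\phi$ varies by at most $s+\rho\gamma+C\tau$ during the step. Hence $\Delta G$ equals $\mp\gamma$ times the initial value of $F\cos\phi$, up to an error of at most $\gamma s+\rho\gamma^2+C\tau$. The main term has conditional mean zero, and the expected number of steps in a round is $\alpha^2/\gamma^2$.

Parts 2 and 3 are treated as in Theorem 3.2, in the frame $(e(\Theta),e^\perp(\Theta))$. Summing gives

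$$2\rho\ge N\big(\tfrac12\sin\alpha-\rho\alpha^2\big)-C\,\mathbb EJ/b\ge N\alpha/8-C\,\mathbb EJ/b,$$

which proves the claim. ∎

**Remark 3.4.** Conditioning on the random seed extends all three bounds to the expected cost of randomized controllers. The speed of the moves is irrelevant, so for a stationary tube the disturbances can have arbitrarily small amplitude.

## 4 Controller Synthesis

Fix an integer $n\ge2$ with $\rho>n-1$, and set

$$R=b^{1/n},\quad \delta=\tfrac1{10}\min\{1,\rho-n+1\},\quad a=n-1+\delta,\quad m_0=\frac{\delta}{\rho+3},\quad \eta=\frac{m_0}{30}.$$

Then $a+8\delta<\rho$. Throughout this section, $b$ is sufficiently large in terms of $\rho$.

### 4.1 Reduction to Nearly Straight Reference Motions

A *plan* is a causal rule that builds a path of the undisturbed robot, with finite cost on bounded time intervals. It may append a whole manoeuvre at a single instant. It has *radius* $\rho'$ if every point appended at time $t$ lies in $\mathcal B(w(t),\rho')$.

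A *relocation* joins two poses by turning, driving straight ahead and turning again. It is forward and costs at most the distance plus $2\pi b$.

The first lemma executes a plan using a funnel-type gain [2].

**Lemma 4.1.** A plan of radius $\rho'$ yields a controller with locally bounded inputs and $\|p-w\|\le\rho'+3\delta$. Its cost never exceeds that of the plan, and it is forward if the plan is.

**Proof.** Let $t_0=0$, and let $t_{i+1}$ be the first later time with $\|w(t)-w(t_i)\|=\delta$. From time $t_i$, drive along the part of the plan built so far and not yet executed, at the rate

$$|v|+b|\omega|=\frac1{\delta-\|w(t)-w(t_i)\|},$$

and then wait. The rate is at least $1/\delta$. If $t_{i+1}$ is finite, the denominator is at most $t_{i+1}-t$ times a local Lipschitz constant of $w$, so the integral of the rate diverges. The drive therefore ends strictly before $t_{i+1}$, with bounded inputs. Between the planning of a point and any time at which the robot occupies it, $w$ is displaced by at most $3\delta$. ∎

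Applying this to the plan that relocates to $w(t_i)$ at each $t_i$ shows that $J^*(T)$ is finite, even for forward motions.

**Lemma 4.2.** In some Cartesian frame, let the causal, locally Lipschitz signals $X,g,m,\hat x,z$ satisfy

$$\dot g=m\dot X,\quad |X-w_1|\le3,\quad |m|\le m_0,\quad \|(\hat x,g+z)-w\|\le a+3\delta\tag{4}$$

on a time interval. A plan that is initially within $a+5\delta$ of $w$ can be continued within that distance, at cost at most

$$C\big(b+\operatorname{Var}\hat x+b\operatorname{Var}z+b\operatorname{Var}m\big).$$

The continuation is forward if $\hat x$ is nondecreasing.

**Proof.** Put $\bar y=g+z+m(\hat x-X)$. Since $|\hat x-X|\le\rho+3$, the point $(\hat x,\bar y)$ is within $a+4\delta$ of $w$. Relocate to it, and then follow the pose $(\hat x,y,\arctan m)$ with $\dot y=m\dot{\hat x}$. This following costs at most $2\operatorname{Var}\hat x+b\operatorname{Var}m$.

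Whenever $|y-\bar y|$ reaches $\delta$, relocate to $(\hat x,\bar y)$ again. Between relocations,

$$\tfrac{d}{dt}(\bar y-y)=\dot z+(\hat x-X)\dot m.$$

There are thus at most $C(\operatorname{Var}z+\operatorname{Var}m)$ further relocations, each of cost $O(b)$. ∎

Call a reference motion *$\vartheta$-flat* on an interval if its cost there is at most $\eta b$ and its heading stays within $2\eta$ of $\vartheta$, modulo $2\pi$. A *routine* for the direction $\vartheta$ continues the plan from any starting time, within $a+5\delta$ of $w$, and has two properties:

- **(R1)** Its total cost is at most $CRb$, for every $w$.
- **(R2)** If it stops, no reference motion is $\vartheta$-flat on the interval during which it ran.

In the forward problem, the routine must be forward and (R2) concerns forward reference motions only.

**Lemma 4.3.** If every direction has a routine, there is a controller with $\|p-w\|<\rho$ and $J(T)\le CR\,(J^*(T)+b)$.

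**Proof.** Cycle through the routines for a fixed finite $\eta$-dense set of directions. Suppose a reference motion spends at most $\eta b$ during a complete cycle. Its heading then varies by at most $\eta$, so it is flat for one of these directions throughout the cycle. This contradicts (R2). Hence at most $J^*(T)/(\eta b)$ cycles are completed by time $T$. Each cycle costs $O(Rb)$ by (R1). Now apply Lemma 4.1. ∎

### 4.2 The Forward Routine

The routine passes the observed lateral position through alternating moving averages and play operators. Each additional pair uses about two units of tube radius and shortens the averaging length by a factor $R$.

Start the clock at zero. Put the origin at the current $w$ and the first axis in the direction $\vartheta$. Let $X(t)=\max_{s\le t}w_1(s)$. For an integer $i\ge0$, let $Y(i)$ be the value of $w_2$ when $w_1$ first equals $i$. Interpolate linearly, and set $Y=0$ on the negative axis.

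Fix a smooth $K\ge0$ supported in $[1,2]$ with integral 1, and write $K_L(s)=K(s/L)/L$. Put $k=\lfloor n/2\rfloor$ and $\lambda=1+6\eta$. Starting from $u_0=Y$, define for $1\le j\le k$

$$L_j=R^{k+1-j},\qquad a_j=\big(n-1-2(k-j)\big)\lambda,$$

$$f_j=K_{L_j}*u_{j-1},\qquad z_j=\mathcal P_{a_j}[Y-f_j],\qquad u_j=f_j+z_j.\tag{5}$$

These are functions of the abscissa and vanish on the negative axis. At time $t$, each $u_j$ is known up to $\lfloor X(t)\rfloor$ and each $f_j$ beyond $X(t)$. Set $g=f_k(X)$ and $m=f_k'(X)$.

The routine performs consecutive *sweeps*. At the start of a sweep it lists the $O(1)$ numbers $z\in\delta\mathbb Z$ with $|w_2-g-z|\le a+\delta$, and it tries each in turn. During the *trial* of $z$, put

$$s=\sqrt{(a+3\delta)^2-(w_2-g-z)^2},$$

and let $\hat x$ be the running maximum of $w_1-s$ since the trial began. The trial ends, possibly at once, when $|w_2-g-z|\ge a+2\delta$ or $\hat x\ge w_1+s$. Until then, the plan is continued by Lemma 4.2.

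The routine stops as soon as

$$X=b,\quad X-w_1=3,\quad |m|=m_0\quad\text{or}\quad\operatorname{Var}m=C_1R,\tag{6}$$

or more than $C_1R$ sweeps have been completed.

**Lemma 4.4.** For a sufficiently large constant $C_1$, this is a forward routine.

**Proof.** During a trial, (4) holds, $z$ is constant and $\hat x$ is nondecreasing. The increase of $\hat x$ exceeds that of $X$ by $O(1)$. Summing Lemma 4.2 over $O(R)$ trials proves (R1).

For (R2), suppose that a forward reference motion $p^*=(x^*,y^*)$ is flat up to the stopping time.

**Step 1: The reference as a graph.** Its path is the graph of a function $h$, which we extend by constants to $\mathbb R$. We have $|h'|\le3\eta$ and $\operatorname{Var}h'\le8\eta\le1$. At the sampled integers and on the negative axis, $|Y-h|\le1+3\eta$. Hence $|Y-h|\le\lambda$ wherever $Y$ is known.

Since $x^*$ is nondecreasing, $|X-x^*|\le1$. Therefore $X-w_1\le2$ and $X\le\eta b+2<b$.

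**Step 2: Estimates for the cascade.** Below, variations of the functions in (5), and of those compared with them, are taken over the known part of $[0,X]$. The inequality $\int|h'(\xi)-h'(\xi-s)|\,d\xi\le|s|\operatorname{Var}h'$ gives

$$\operatorname{Var}(h-K_L*h)\le2L.$$

Define $z_j^\circ=h-K_{L_j}*h$, with one exception: for even $n$, put $z_1^\circ=h-f_1$. We claim that

$$|f_j+z_j^\circ-h|\le a_j-\lambda,\qquad \operatorname{Var}z_j^\circ\le CL_j.\tag{7}$$

In the exceptional case, both sides of the first inequality are zero. The extra term $K_{L_1}*(h-Y)$ has derivative $O(1/L_1)$, so its variation is $O(b/L_1)=O(L_1)$.

In all other cases, $f_j+z_j^\circ-h=K_{L_j}*(u_{j-1}-h)$. For $j=1$ and odd $n$, we have $|u_0-h|\le\lambda=a_1-\lambda$. For $j\ge2$, we have $|u_{j-1}-h|\le a_{j-1}+\lambda=a_j-\lambda$. This proves (7).

By (7), $|Y-f_j-z_j^\circ|\le a_j$, so Lemma 2.1 gives $\operatorname{Var}z_j\le CL_j$. Differentiating the kernels now yields

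$$\operatorname{Var}f_1'\le\operatorname{Var}h'+\frac{Cb}{L_1^2}\le CR,$$

$$\operatorname{Var}f_{j+1}'\le\operatorname{Var}f_j'+\frac{C\operatorname{Var}z_j}{L_{j+1}}\le\operatorname{Var}f_j'+CR.$$

As $X$ is monotone, $\operatorname{Var}m\le CR$. Since $u_{k-1}-h$ is bounded by a constant, we also have $|m|\le3\eta+C/R<m_0$. For large $C_1$, no condition in (6) is met.

**Step 3: The number of sweeps.** Put $z^\circ(t)=z_k^\circ(X(t))$, so that $\operatorname{Var}z^\circ\le CR$. By (7),

$$\|(x^*,g+z^\circ)-w\|\le1+3\eta+(n-2)\lambda\le(n-1)\lambda\le a.$$

Suppose that $z^\circ$ varies by at most $\delta/2$ during a sweep. The point $z\in\delta\mathbb Z$ nearest to its initial value is on the list. Throughout the trial of $z$, the point $(x^*,g+z)$ is within $a+\delta$ of $w$. Hence $|w_2-g-z|\le a+\delta$ and $w_1-s<x^*<w_1+s$. Monotonicity of $x^*$ gives $\hat x\le x^*<w_1+s$, so this trial cannot end.

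Each completed sweep therefore uses more than $\delta/2$ of the variation of $z^\circ$, and at most $CR$ sweeps are completed. For large $C_1$ the routine cannot have stopped, a contradiction. ∎

### 4.3 The Routine with Reversing

Now let $n\in\{2,3\}$. The abscissa need not be monotone, so (5) is unavailable. Instead, the routine learns the reference heading from its own mistakes, as a perceptron does [14].

It keeps an estimate $\hat\theta$, initially $\vartheta$, and performs consecutive *tests*. Each completed test returns a sign $\sigma$. The estimate is then replaced by $\hat\theta+\sigma\eta/R$, clipped to $[\vartheta-2\eta,\vartheta+2\eta]$. The routine stops after $\lfloor5R\rfloor+1$ tests.

In each test, restart the clock, put the origin at the current $w$, and take the first axis in the direction $\hat\theta$. Let $X=\mathcal P_1[w_1]$. Set $t_{-1}=t_0=0$, write $(X_i,Y_i)=(X(t_i),w_2(t_i))$, and let $t_{i+1}$ be the first time after $t_i$ with $|X-X_i|=R$. On $[t_i,t_{i+1}]$, put

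$$\chi=\sin^2\frac{\pi(X-X_i)}{2R},\qquad g=(1-\chi)Y_{i-1}+\chi Y_i,$$

$$m=\frac{\partial g}{\partial X},\qquad \zeta=X-(1-\chi)X_{i-1}-\chi X_i.$$

The signals $g,m,\zeta$ are continuous at each $t_i$, and $|\zeta|\le2R$.

With $\varepsilon=w-(\hat x,g+z)$ and zero initial values, solve

$$\dot S=\frac{\max\{0,\|\varepsilon\|-a-\delta\}}{a+2\delta-\|\varepsilon\|},\qquad (\dot{\hat x},\,b\dot z)=\dot S\,\frac{\varepsilon}{\|\varepsilon\|},\tag{8}$$

where the last expression is zero at $\varepsilon=0$. The plan is continued by Lemma 4.2. The test ends when $S=4b/\delta$ or $\operatorname{Var}X=b/R$. It returns the sign of $I=\int\zeta\,dz$, taken positive if $I=0$.

**Lemma 4.5.** For $n\in\{2,3\}$, this is a routine.

**Proof.**

**Step 1: Cost.** We have $\frac{d}{dt}\|\varepsilon\|\le\|\dot w\|+|\dot g|-\dot S/b$. Thus $\|\varepsilon\|$ stays a positive distance below $a+2\delta$ on bounded intervals, and the solution of (8) exists throughout the test. Moreover, $\operatorname{Var}\hat x\le4b/\delta$ and $\operatorname{Var}z\le4/\delta$.

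At time $t_{i+1}$, we have $|Y_{i+1}-Y_i|=|w_2-g|\le\rho+4/\delta$. It follows that

$$|m|\le C/R\le m_0,\qquad \operatorname{Var}m\le CR^{-2}\operatorname{Var}X\le C.$$

So (4) holds, each test costs $O(b)$, and (R1) follows.

**Step 2: A comparison point.** Suppose that a reference motion $(x^*,y^*,\theta^*)$ is flat until the routine stops. Call a test *quiet* if the reference spends at most $\eta b/R$ during it. At most $R$ tests are not quiet.

Consider a quiet test. By Lemma 2.1, $\operatorname{Var}X\le\operatorname{Var}x^*+1<b/R$. The test therefore ends with $S=4b/\delta$.

Let $s^*=\tan(\theta^*-\hat\theta)$ and $\mu=s^*(0)$. Then $dy^*=s^*dx^*$, $|\mu|\le5\eta$ and $\operatorname{Var}s^*\le2\eta/R$. Take $t\in[t_i,t_{i+1}]$ within the test, and $j\in\{i-1,i\}$. On $[t_j,t]$, the range of $X$ has length at most $3R$. Since $|x^*-X|\le2$, that of $x^*$ has length at most $4R$. Integration by parts gives

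$$\Big|\int_{t_j}^t(s^*-\mu)\,dx^*\Big|\le4R\operatorname{Var}s^*\le8\eta.$$

Replacing $x^*$ by $X$ in the linear term adds at most $20\eta$, so

$$|y^*(t)-y^*(t_j)-\mu(X(t)-X_j)|\le28\eta\le\delta.$$

Write $\bar y^*=(1-\chi)y^*(t_{i-1})+\chi y^*(t_i)$. Averaging over the two values of $j$ gives

$$|y^*-\bar y^*-\mu\zeta|\le\delta,\qquad |\bar y^*-g|\le1.$$

For $n=3$, put $q=0$. For $n=2$, put $q=y^*(0)$. In that case $\operatorname{Var}X<R$, so $t_1$ is not reached, $g=0$ and $\bar y^*=q$. In both cases $|q|\le1$ and

$$\|(x^*,\,g+q+\mu\zeta)-w\|\le n-1+\delta=a.\tag{9}$$

**Step 3: A quiet test returns the correct sign.** Whenever $\dot S>0$, we have $\|\varepsilon\|>a+\delta$. By (9), the vector $(x^*-\hat x,\,q+\mu\zeta-z)$ then has component at least $\delta$ in the direction of $\varepsilon$. Multiplying by $\dot S$ and integrating gives

$$4b=\delta S\le\int(x^*-\hat x)\,d\hat x+b\int(q-z)\,dz+b\mu I.$$

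The first integral equals $-\frac12\big[(x^*-\hat x)^2\big]+\int(x^*-\hat x)\,dx^*$, which is at most $\frac12+2\rho\operatorname{Var}x^*\le b$. The second is at most $q^2/2\le1$. Hence $\mu I\ge2$.

Since $|I|\le2R\operatorname{Var}z\le8R/\delta$, the returned sign satisfies $\sigma\mu\ge\delta/(4R)$. In particular,

$$\sigma\big(\theta^*(0)-\hat\theta\big)\ge\frac{\delta}{8R}\ge\frac\eta R.$$

**Step 4: Counting tests.** Consider $|\hat\theta-\theta^*|$ at the boundaries between tests. It is initially at most $2\eta$. Changes in $\theta^*$ add at most $\eta$ in total. Apart from these changes, a quiet test lowers it by $\eta/R$, and any other test raises it by at most $\eta/R$. There are therefore at most $3R+R$ quiet tests, and at most $5R$ tests altogether. This contradicts the stopping rule and proves (R2). ∎

### 4.4 Optimality of the Controllers

**Theorem 4.6.** Let $d_\theta=0$, fix $\rho=r/r_0>1$, and let $\beta=b/r_0$ be sufficiently large in terms of $\rho$. Take $n=\lceil\rho\rceil$ in the forward problem and $n=\min\{\lceil\rho\rceil,3\}$ in the problem with reversing. The controller above has locally bounded inputs and keeps the robot strictly inside the STT. For every disturbance and every $T$, it satisfies

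$$J(T)\le C\beta^{1/n}\big(J^*(T)+b\big).$$

Moreover,

$$\Lambda_+\asymp\beta^{1/\lceil\rho\rceil}\quad(\rho\notin\mathbb N),\qquad \Lambda_\pm\asymp\begin{cases}\beta^{1/2},&1<\rho<2,\\ \beta^{1/3},&\rho>2.\end{cases}$$

**Proof.** Confinement and the cost bound follow from Lemmas 4.3, 4.4 and 4.5. The matching lower bounds are Theorems 3.1 and 3.2. ∎

**Remark 4.7.** If $\Gamma$ is a valid STT for a T-RAS task in the sense of [1], these controllers complete the task. At an integer $\rho\ge2$, our bounds for $\Lambda_+$ have exponents $1/(\rho+1)$ and $1/\rho$ and do not match. The same gap remains for $\Lambda_\pm$ at $\rho=2$.

## 5 Case Studies

Both examples are analytical.

### 5.1 Choosing the Tube Radius

Table 1 lists the exponent of $\beta$ in the optimal ratio. Increasing $r$ from $1.1r_0$ to $1.9r_0$ affects only the constant, whereas increasing it from $1.9r_0$ to $2.1r_0$ gains a factor of order $\beta^{1/6}$.

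**Table 1.** Exponent of the optimal competitive ratio.

| Setting | $1<\rho<2$ | $2<\rho<3$ | $3<\rho<4$ | $4<\rho<5$ |
|---|---|---|---|---|
| Forward only | $1/2$ | $1/3$ | $1/4$ | $1/5$ |
| Reversing | $1/2$ | $1/3$ | $1/3$ | $1/3$ |
| Reversing, disturbed heading | $\ge1$ | $\ge1$ | $\ge1$ | $\ge1$ |

A reversing robot can always run the forward controller. The second row is larger because reversing also improves the benchmark, in a way that no causal controller can reproduce.

### 5.2 A Small Periodic Disturbance

Take $w(t)=(A\sin t,0)$ with $0<A\le r_0$. Standing still is a reference motion, so $J^*(T)=0$. By Theorem 4.6, our controllers have bounded total wheel travel.

**Comparison.** Consider the law of [1, Theorem 4.1], reading its angle $\psi$ as the bearing of the tube centre. For small $A$, its steering term is inactive and it drives along the first axis toward $w$, with $|v|\ge4k_d\|w-p\|/r^2$, where $k_d$ is its distance gain. If $\int_0^\infty|v|\,dt$ were finite, $p$ would converge and $\int_0^\infty\|w-p\|\,dt$ would diverge, a contradiction. That law, which was designed for confinement and cheap evaluation, therefore has no finite competitive ratio.

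## 6 Conclusion and Future Work

For narrow circular STTs of constant radius, with position disturbances and a non-integer radius ratio, we found the order of the wheel travel lost to causality. Its exponent is a staircase in $r/r_0$, which descends indefinitely for forward motion and stops at $1/3$ when reversing is allowed. The controllers use memory, and we have not optimized their constants. The remaining integer ratios and a matching upper bound under heading disturbances are open, as are the effects of input limits and a time-varying radius.
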